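# Strategic Experimentation with Hidden Effort and Inconclusive News

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identical players experiment with Poisson bandits of common unknown intensity. They observe each other's successes but not each other's effort. No success is conclusive, so a deviation leaves a lasting gap between private and public beliefs. For any non-trivial prior on positive intensities with finite moments, we construct an equilibrium in which everybody works at full capacity up to a common stopping boundary. It is the best pure-strategy equilibrium in which the players always act alike. Its payoff lies within an explicit distance of the first best, and for a fixed number of players this distance vanishes in the diffusion limit. With the two-point prior of Keller and Rady, the equilibrium has a closed-form cut-off and is the only symmetric Markov equilibrium in their class of strategies. It improves on the symmetric Markov equilibrium with observed effort. At any given interior belief above the limiting efficient cut-off, and close enough to the diffusion limit, it improves on the average payoff of every Markov equilibrium with observed effort.

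*Keywords:* Strategic Experimentation, Poisson Bandit, Hidden Action, Free-Riding, Encouragement Effect, Signal Jamming.

*JEL Classification Numbers:* C73, D82, D83, O32.

## 1 Introduction

Partners in a research project see one another's results more easily than one another's work. A laboratory that reports nothing for a month may have been unlucky, or it may have been busy with something else. When a result does arrive, it rarely settles whether the project is worth pursuing. The partners must keep interpreting each other's output for as long as they cooperate.

Keller and Rady (2009) analyze such inconclusive successes when effort is observed. Their players split a resource between a safe arm and a risky arm whose Poisson intensity is high or low. A success can bring the other players back to the risky arm, which encourages each of them to persevere. Free-riding nevertheless rules out any Markov perfect equilibrium in cut-off strategies. In their symmetric equilibrium, work slows down so much that the stopping belief is never reached.

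This paper studies the same game with hidden effort, and allows for a general prior on the intensity. The difficulty is that a player who deviates interprets the public record differently from everybody else, and does so forever. She might shirk now and work later. She might also work in secret after the others have given up, in the hope of restarting them, and then free-ride. First-order conditions do not exclude these compound deviations.

Our main result is that there is always an equilibrium without any slowdown (Proposition 3). The prior need only be concentrated on positive intensities, have finite moments, and leave open which arm is better. The players share a *quota* of total effort that rises with the number of successes. They work at full capacity while the quota is unfilled and stop when it is met.

The proof rests on an explicit formula for the value of a player who has fallen behind. With observed effort, a shirker leaves the team more optimistic than it would have been, and her partners share the work that she left undone. With hidden effort, they believe that the work was done and failed. She then finds it optimal to make up the whole shortfall herself, so shirking only causes delay.

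No pure-strategy equilibrium has a higher average payoff unless it sometimes gives a successful player an above-average continuation payoff (Proposition 4). We also bound the loss relative to the first best (Proposition 5). For a fixed number of players, the bound tends to zero as successes become frequent and individually uninformative.

For the two-point prior we obtain the cut-off in closed form and show that there is no other symmetric Markov equilibrium (Proposition 6). This equilibrium has a higher average payoff than the symmetric equilibrium of Keller and Rady, and than their turn-taking equilibria with common post-success values (Proposition 7). As the model approaches the Brownian one of Bolton and Harris (1999), it converges to the first best, while *all* Markov equilibria with observed effort stay bounded away from it (Proposition 8). Finally, as the team grows, its payoff approaches the most that any player can get in any pure-strategy equilibrium with hidden effort (Corollary 1).

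The closest work on hidden effort assumes conclusive news. Bonatti and Hörner (2011) study a team whose project ends with the first breakthrough. They find procrastination, and they point out that observing effort makes matters worse because efforts at different dates are substitutes. Bonatti and Hörner (2017) treat conclusive bad news. Hörner and Skrzypacz (2017) survey hidden actions in the exponential framework of Keller, Rady and Cripps (2005). In the conclusive limit, our equilibrium becomes full effort up to the single-agent cut-off, and we claim no novelty for that case.

Working to influence other people's beliefs is the signal-jamming motive of Holmström (1999). Cetemen, Hwang and Kaya (2020) show that it counteracts free-riding in a Gaussian model of team production, and Cisternas (2018) verifies global incentives in a Gaussian model of belief manipulation. In our model, effort also determines how much is learned. The opposite information structure, with public actions and private outcomes, is studied by Heidhues, Rady and Strack (2015) and Renault, Solan and Vieille (2025).

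With observed actions and frequent moves, Hörner, Klein and Rady (2022) attain efficiency in the two-point model when belief jumps are small. Their equilibria are non-Markovian and punish observed deviations. We show that approximate efficiency requires neither monitoring nor a punishment phase. Keller and Rady (2020) allow for general priors, with observed actions and without discounting. We know of no earlier solution of the discounted game with hidden effort and inconclusive successes.

Section 2 describes the game, and Section 3 introduces quota rules and the cooperative solution. Section 4 derives an incentive constraint that holds in every equilibrium. Section 5 contains the results for general priors, and Section 6 those for the two-point prior. Section 7 concludes. Three longer proofs are in the Appendix.

## 2 Poisson Bandits with Hidden Effort

There are $N\ge2$ players, who discount at rate $r>0$ in continuous time. Player $n$ puts effort $k_{n,t}\in[0,1]$ into her risky arm and receives the flow $(1-k_{n,t})s$ from her safe arm, where $s>0$. Her risky arm produces successes, each worth $h>0$, at rate $k_{n,t}\Lambda$. The unknown intensity $\Lambda$ is common to all players. Given $\Lambda$, the arms are independent.

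Let $\gamma=s/h$ be the break-even intensity. We assume throughout that the prior $\Pi$ of $\Lambda$ is concentrated on $]0,\infty[$, has finite moments of all orders, and puts positive mass on each side of $\gamma$. Two-point, gamma and lognormal priors are examples. We measure payoffs net of $s$, so player $n$ maximizes
$$\mathrm E\left[\int_0^\infty re^{-rt}k_{n,t}(\Lambda h-s)\,dt\right].$$

Write $K_t=\sum_nk_{n,t}$. Let $Q_t$ be cumulative total effort and $M_t$ the total number of successes. After effort $q$ and $m$ successes, the posterior has a density with respect to $\Pi$ that is proportional to
$$\ell_\lambda(q,m)=(\lambda/\gamma)^m e^{-(\lambda-\gamma)q}.$$
We write $\Gamma(q,m)$ for the game that has this posterior as its prior, with $(Q_0,M_0)=(q,m)$. The original game is $\Gamma(0,0)$.

The *public history* records the time and the recipient of each success. A (pure) *strategy* is a $[0,1]$-valued process that is predictable with respect to the public history. Such a strategy determines the player's own past effort, so that effort need not be listed as a further argument. A strategy profile assigns to each public history a *presumed* total effort $\hat Q_t$. It equals $Q_t$ if nobody has deviated.

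An *equilibrium* is a profile whose continuation after every public history is a Nash equilibrium of $\Gamma(\hat Q_t,M_t)$. Deviations may be arbitrary strategies, so they can exploit the private beliefs that they create. A success by a player who was supposed to rest is attributed to a negligible amount of effort and counts as ordinary good news. An equilibrium is *symmetric* if all players choose the same effort after every public history. It need not be Markovian.

It helps to compute expectations as if the intensity were $\gamma$. Define
$$\phi(q,m)=\int \ell_\lambda(q,m)(\lambda h-s)\,\Pi(d\lambda),\qquad \psi(q,m)=\int \ell_\lambda(q,m)(\lambda h-s)^+\,\Pi(d\lambda).$$
Under any profile, $\ell_\lambda(Q_t-Q_0,M_t-M_0)$ is the likelihood ratio of intensity $\lambda$ against intensity $\gamma$ (Brémaud, 1981, Chapter VI). Player $n$'s payoff in $\Gamma(q,m)$, multiplied by the positive constant $\int\ell_\lambda(q,m)\,\Pi(d\lambda)$, is therefore
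$$U_n=\mathrm E_\gamma\left[\int_0^\infty re^{-rt}k_{n,t}\,\phi(Q_t,M_t)\,dt\right].\tag{1}$$
The constant is 1 in $\Gamma(0,0)$. In Sections 3–5, "payoff" means (1).

The factors $\lambda h-s$ and $\lambda-\gamma$ have the same sign. Hence $\phi$ is strictly decreasing in $q$ and strictly increasing in $m$, and so is $\psi$. Both are continuously differentiable in $q$, and $\phi\to-\infty$ as $q\to\infty$.

When the intensity is $\gamma$, the process $(Q,M)$ has generator $K_t\mathcal L$, where
$$\mathcal Lf=\partial_qf+\gamma Df,\qquad Df(q,m)=f(q,m+1)-f(q,m).$$
We have $\mathcal L\phi=\mathcal L\psi=0$, and $\phi(Q_t,M_t)$ and $\psi(Q_t,M_t)$ are martingales under every profile. As $\psi\ge\max\{\phi,0\}$, no payoff in $\Gamma(q,m)$ exceeds $\psi(q,m)$.

## 3 Quota Rules and the Cooperative Solution

A *quota* is a non-decreasing sequence $B(0),B(1),\ldots$ of non-negative numbers. Under the associated *quota rule*, each player chooses effort 1 when $\hat Q_t<B(M_{t-})$ and effort 0 otherwise.

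The efficient quota and the equilibrium quota come from the same construction. They differ in the number $\kappa\in\{1,N\}$ of players whose gain from a success is counted when deciding whether to go on.

Let $\mathcal W$ be the set of functions $w(q,m)$ with $0\le w\le\psi$ that are non-increasing in $q$ and non-decreasing in $m$. For $w\in\mathcal W$, set
$$\begin{aligned}
g_w(q,m)&=r\phi(q,m)+\kappa\gamma\, w(q,m+1),\\
f_w(q,m)&=\left[\tfrac rN\phi(q,m)+\gamma\, w(q,m+1)\right]\mathbf 1\{g_w(q,m)>0\},\\
T_\kappa w(q,m)&=\int_0^\infty e^{-(\gamma+r/N)y}f_w(q+y,m)\,dy.
\end{aligned}\tag{2}$$
Thus $T_\kappa w$ is each player's payoff if all work while $g_w>0$ and the next success is worth $w$.

**Lemma 1** *The iterates $T_\kappa^i\psi$ decrease to a function $v_\kappa\in\mathcal W$ that is continuous in $q$. The numbers $B_\kappa(m)=\min\{q\ge0: g_{v_\kappa}(q,m)\le0\}$ form a quota. For $q<B_\kappa(m)$, the function $v_\kappa$ is continuously differentiable in $q$ and*
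$$\mathcal Lv_\kappa=\tfrac rN(v_\kappa-\phi).\tag{3}$$
*For $q\ge B_\kappa(m)$,*
$$v_\kappa(q,m)=0\quad\text{and}\quad r\phi(q,m)+\kappa\gamma\, v_\kappa(q,m+1)\le0,\tag{4}$$
*with equality at $q=B_\kappa(m)$ if $B_\kappa(m)>0$.*

PROOF: See the Appendix. ■

Now take any profile in $\Gamma(q,m)$ and let $\bar U$ be its average payoff. We apply Dynkin's formula to $e^{-rt}v_\kappa(Q_t,M_t)$. The functions $v_\kappa$, $Dv_\kappa$ and $\mathcal Lv_\kappa$ are bounded in absolute value by a multiple of $\int\ell_\lambda\,(1+\lambda^2)\,\Pi(d\lambda)$, which is a martingale along $(Q,M)$. So all terms are integrable and the term at infinity vanishes. By (3) and (4),
$$\begin{aligned}
\bar U=v_\kappa(q,m)&-\mathrm E_\gamma\int_0^\infty re^{-rt}\left(1-\tfrac{K_t}N\right)v_\kappa(Q_t,M_t)\,dt\\
&+\mathrm E_\gamma\int_0^\infty e^{-rt}K_t\left[\tfrac rN\phi(Q_t,M_t)+\gamma v_\kappa(Q_t,M_t+1)\right]\mathbf 1\{Q_t\ge B_\kappa(M_t)\}\,dt .
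\end{aligned}\tag{5}$$
Both integrals vanish under the quota rule $B_\kappa$. That rule therefore gives each player the payoff $v_\kappa$.

**Proposition 1 (Cooperative solution)** *The quota rule obtained for $\kappa=N$ maximizes the average payoff in every game $\Gamma(q,m)$.*

PROOF: For $\kappa=N$, the square bracket in (5) is non-positive by (4). Hence $\bar U\le v_N(q,m)$ for every profile. ■

From now on we write $v^*$ and $B^*$ for the case $\kappa=N$, and simply $v$ and $B$ for the case $\kappa=1$.

## 4 The Strategic Problem

Fix an equilibrium of $\Gamma(q,m)$. Until the first success, efforts and their cumulative total are deterministic functions $k_n(t)$ and $Q(t)$. Let $U_n^i(t)$ be player $n$'s continuation payoff in $\Gamma(Q(t),m+1)$ when player $i$ has the first success at time $t$. Then
$$U_n=\int_0^\infty e^{-rt-\gamma(Q(t)-q)}\Big[rk_n(t)\phi(Q(t),m)+\gamma\sum_ik_i(t)U_n^i(t)\Big]dt.\tag{6}$$

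The next result is a hidden-effort counterpart of the condition that Keller and Rady (2009, Section 6.2) derive for the last experimenter.

**Proposition 2 (Last experimenter)** *In every equilibrium and for every player $n$,*
$$\int_0^\infty e^{-rt-\gamma Q(t)}k_n(t)\left[r\phi(Q(t),m)+\gamma U_n^n(t)\right]dt\ge0.\tag{7}$$
*If the square bracket is negative for all players whenever $Q(t)>b$, then $Q(t)\le\max\{q,b\}$ for all $t$.*

PROOF: Let player $n$ rest until the first success and then follow her original strategy as a function of the public history. Suppose that player $i\ne n$ has the first success at time $t$. Under intensity $\gamma$, subsequent efforts and successes have the same law as in equilibrium. Cumulative effort is lower by $\int_0^tk_n$.

Since $\phi$ decreases in $q$, her continuation payoff is at least $U_n^i(t)$. Moreover $U_n^i(t)\ge0$, because she could always rest forever. The deviation also raises the probability of reaching $t$ without a success. It therefore earns at least the terms with $i\ne n$ in (6). The remaining terms must have a non-negative sum, which is (7).

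If the second claim failed, there would be a time $t_0$ with $b<Q(t_0)<Q(\infty)$. The continuation equilibrium at $t_0$ would violate (7) for any player who still exerts effort. ■

A player's effort must thus be justified by her own gain from her own successes. The quota $B$ is set exactly where this test binds.

## 5 Symmetric Equilibrium

### 5.1 An Equilibrium without Slowdown

We first show that the indifference at the boundary implies an inequality in the interior.

**Lemma 2** *For $q<B(m)$,*
$$\gamma\, Dv(q,m)\ge r\,[v(q,m)-\phi(q,m)].\tag{8}$$

PROOF: Run the quota rule from $(q,m)$ and let $\tau\le\infty$ be the time at which work stops. Terms containing $e^{-r\tau}$ are zero when $\tau=\infty$. We have $v(q,m)=\mathrm E_\gamma\int_0^\tau re^{-rt}\phi(Q_t,M_t)\,dt$. Since $\phi(Q_t,M_t)$ is a martingale that is constant after $\tau$,
$$v(q,m)-\phi(q,m)=-\mathrm E_\gamma\left[e^{-r\tau}\phi(Q_\tau,M_\tau)\right].$$

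Now run the rule from $(q,m+1)$ with the same success times up to $\tau$. It does not stop before $\tau$, because $B$ is non-decreasing. So
$$Dv(q,m)=\mathrm E_\gamma\int_0^\tau re^{-rt}D\phi(Q_t,M_t)\,dt+\mathrm E_\gamma\left[e^{-r\tau}v(Q_\tau,M_\tau+1)\right].$$
When $\tau$ is finite, $Q_\tau=B(M_\tau)>0$. Then (4) holds with equality, and $\gamma v(Q_\tau,M_\tau+1)=-r\phi(Q_\tau,M_\tau)$. Combining the two displays,
$$\gamma Dv-r(v-\phi)=\gamma\,\mathrm E_\gamma\int_0^\tau re^{-rt}D\phi(Q_t,M_t)\,dt\ge0.\qquad■$$

**Proposition 3 (Full effort)** *The quota rule $B$ is an equilibrium of every game $\Gamma(q,m)$. It gives each player the payoff $v(q,m)$.*

PROOF: Every continuation of the rule is again the rule. It is thus enough to show that in an arbitrary game $\Gamma(q_0,m_0)$, a player who uses any strategy $k$ against it gets at most $v(q_0,m_0)$.

*Step 1: The value of a player who is behind.* Let $\eta=r(N-1)/N$. For true effort $q$ and presumed effort $\hat q$, with either $q\le\hat q\le B(m)$ or $q=\hat q$, define
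$$H(q,\hat q,m)=\phi(q,m)+e^{-\eta(\hat q-q)}\left[v(q,m)-\phi(q,m)\right].\tag{9}$$
Then $H(q,q,m)=v(q,m)$. Let $\mathcal L$ act on the variables $(q,m)$. From (3), $\mathcal L\phi=0$ and $\eta+r/N=r$, we obtain for $q<B(m)$
$$\mathcal LH=r(H-\phi),\qquad N\,\partial_{\hat q}H=-(N-1)\,r(H-\phi).\tag{10}$$

*Step 2: $H$ is non-negative.* For $q<\hat q\le B(m)$, equation (3) gives
$$\partial_qH=\left(1-e^{-\eta(\hat q-q)}\right)\partial_q\phi-e^{-\eta(\hat q-q)}\left[\gamma Dv-r(v-\phi)\right].$$
This is non-positive by Lemma 2. Hence $H(q,\hat q,m)\ge v(\hat q,m)\ge0$.

*Step 3: Effort beyond the quota.* Let $K_t$ be the actual total effort when the player uses $k$. Presumed effort satisfies $d\hat Q_t=N\,\mathbf 1\{\hat Q_t<B(M_t)\}\,dt$. Define an auxiliary process by $\tilde Q_0=q_0$ and
$$d\tilde Q_t=K_t\,\mathbf 1\{\tilde Q_t<B(M_t)\}\,dt .$$
It ignores any effort made while the quota is filled. Clearly $\tilde Q\le Q$, so $\phi(Q_t,M_t)\le\phi(\tilde Q_t,M_t)$.

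Both $\tilde Q$ and $\hat Q$ stay at $q_0$ while $B(M_t)\le q_0$. Afterwards both are capped by $B(M_t)$, and $\hat Q$ moves at the maximal speed $N$ whenever it is below the cap. So $\tilde Q\le\hat Q$, and $(\tilde Q_t,\hat Q_t,M_t)$ stays in the domain of $H$.

*Step 4: Verification.* Consider
$$Y_t=e^{-rt}H(\tilde Q_t,\hat Q_t,M_t)+\int_0^tre^{-ru}k_u\,\phi(\tilde Q_u,M_u)\,du .$$
Its drift under intensity $\gamma$, multiplied by $e^{rt}$, takes one of three forms.

If $\hat Q<B(M)$, the other players work. By (10), the drift is
$$(N-1+k)\mathcal LH+N\partial_{\hat q}H+rk\phi-rH=-(1-k)\,rH.$$
If $\tilde Q<\hat Q=B(M)$, the others rest, and the drift is
$$k\mathcal LH+rk\phi-rH=-(1-k)\,rH.$$
If $\tilde Q=\hat Q\ge B(M)$, both effort variables are frozen and $H=0$. The drift is
$$k\left[r\phi(\hat Q,M)+\gamma v(\hat Q,M+1)\right].$$
The first two expressions are non-positive by Step 2, and the third by (4).

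Let $\tau_i$ be the earlier of time $i$ and the time of the $i$th success. Stopped at $\tau_i$, the process $Y$ is a bounded supermartingale. Using $H\ge0$ and Step 3,
$$\mathrm E_\gamma\int_0^{\tau_i}re^{-rt}k_t\,\phi(Q_t,M_t)\,dt\le \mathrm E_\gamma Y_{\tau_i}\le v(q_0,m_0).$$
As $i\to\infty$, the left-hand side tends to the deviator's payoff by dominated convergence. ■

Formula (9) has a simple reading. A player who is behind by $\hat q-q$ is exactly as well off as if she had to work for $(\hat q-q)(N-1)/N$ units of time without learning anything, and then received the equilibrium payoff at her true posterior. This stretch of work is the part of her shortfall that her partners would have taken over had they seen it. The drifts in Step 4 show that she does best to work without pause until true effort meets the quota.

### 5.2 The Best Symmetric Equilibrium

Call an equilibrium *reward-free* if, after every success, the continuation payoff of the successful player is at most the average continuation payoff. Every symmetric equilibrium is reward-free.

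**Proposition 4 (Optimality)** *In every reward-free equilibrium of $\Gamma(q,m)$, the average payoff is at most $v(q,m)$, and $Q_t\le\max\{q,B(M_t)\}$ at all times.*

PROOF: Let $w_i=T_1^i\psi$. We show by induction that $w_i$ bounds the average payoff of all reward-free equilibria at all states. This is true for $w_0=\psi$.

Suppose it is true for $w_i$, and let $b=\inf\{y\ge0:g_{w_i}(y,m)\le0\}$. Continuations of a reward-free equilibrium are reward-free, so $U_n^n(t)\le w_i(Q(t),m+1)$. As $g_{w_i}$ is strictly decreasing in its first argument, Proposition 2 gives $Q(t)\le\max\{q,b\}$.

If $q\ge b$, nobody works and the payoff is zero. If $q<b$, averaging (6) over players yields
$$\bar U\le\int_0^\infty e^{-rt-\gamma(Q(t)-q)}f_{w_i}(Q(t),m)\,dQ(t).$$
Since $f_{w_i}\ge0$ and $t\ge(Q(t)-q)/N$, the right-hand side is at most $w_{i+1}(q,m)$. This completes the induction, and the first claim follows in the limit.

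The second claim follows by applying Proposition 2, with the bound $v$, between each success and the next. ■

### 5.3 The Distance from the First Best

Because there is no slowdown, the only source of inefficiency is that the players stop too soon.

**Proposition 5 (Welfare bound)** *The equilibrium of Proposition 3 satisfies*
$$0\le v^*(0,0)-v(0,0)\le\sqrt{\frac{\pi}{2e}}\;\frac{N-1}{\sqrt N}\;\mathrm E\left[(s-\Lambda h)^+\sqrt{r/\Lambda}\,\right].\tag{11}$$

PROOF: Apply (5) with $\kappa=1$ to the efficient profile. Where $q\ge B(m)$, condition (4) shows that $\phi\le0$ and that the square bracket in (5) is at most $-\eta\phi(q,m)$. Where $q\ge B(m+1)$, the bracket is non-positive. Only the strip $S=\{(q,m):B(m)\le q<B(m+1)\}$ can therefore contribute. For each $q$, it contains at most one $m$.

With cumulative effort as the clock, successes form a stopped Poisson process of rate $\gamma$. Since $t\ge Q_t/N$,
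$$v^*(0,0)-v(0,0)\le\eta\int_0^\infty e^{-rq/N}\sum_{m:\,(q,m)\in S}\frac{(\gamma q)^me^{-\gamma q}}{m!}\,[-\phi(q,m)]\,dq .$$
By the definition of $\phi$, the summand equals
$$\int\frac{(\lambda q)^me^{-\lambda q}}{m!}\,(s-\lambda h)\,\Pi(d\lambda).$$

We now use the standard bound $x^me^{-x}/m!\le(2ex)^{-1/2}$. To check it, note that $x^{m+1/2}e^{-x}/m!$ has maximum $c_m=(m+\frac12)^{m+1/2}e^{-m-1/2}/m!$. Here $c_0=(2e)^{-1/2}$, and $\ln(c_m/c_{m-1})=\int_{m-1/2}^{m+1/2}\ln x\,dx-\ln m\le0$ by concavity.

Inserting this bound and $\int_0^\infty e^{-rq/N}q^{-1/2}dq=\sqrt{\pi N/r}$ gives (11). ■

To see what the bound implies, let $\xi$ be a bounded random variable that takes both signs. For large $\gamma$, set $h=\gamma^{-1/2}$, $s=\gamma^{1/2}$ and $\Lambda=\gamma+\xi\sqrt\gamma$. The net return to effort has mean $\xi$, and its variance per unit of effort tends to 1 as $\gamma\to\infty$. This is the *diffusion limit*, in which neither the stakes nor the noise disappear. For fixed $N$, the loss in (11) is $O(\gamma^{-1/2})$, whatever the distribution of $\xi$.

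## 6 Two Possible Intensities

Let $\Lambda$ equal $\lambda_1$ with probability $p\in\,]0,1[$ and $\lambda_0$ otherwise, where $0<\lambda_0<\gamma<\lambda_1$. Write $\Delta\lambda=\lambda_1-\lambda_0$ and $\rho=\lambda_1/\lambda_0$. We represent beliefs by
$$z=\frac{p\,(\lambda_1h-s)}{(1-p)(s-\lambda_0h)}.$$
A success multiplies $z$ by $\rho$. Between successes, $dz=-K\Delta\lambda\,z\,dt$.

Dividing net payoffs by $(1-p)(s-\lambda_0h)$ turns them into
$$F_n=\mathrm E_0\int_0^\infty re^{-rt}k_{n,t}(z_t-1)\,dt,$$
where $\mathrm E_\theta$ refers to intensity $\lambda_\theta$. Under $\lambda_0$, the process $z_t$ is a martingale with generator $K_t\mathcal L_0$, where
$$\mathcal L_0f(z)=\lambda_0\left[f(\rho z)-f(z)-(\rho-1)zf'(z)\right].$$

As in Keller and Rady (2009), let $\mu=\mu_N$ be the positive root of
$$\mu\Delta\lambda-\lambda_0(1-\rho^{-\mu})=r/N.\tag{12}$$
This says that $\mathcal L_0z^{-\mu}=\frac rNz^{-\mu}$. If all players work until the time $\tau$ at which the belief has fallen from $z$ to $\zeta$, then $\mathrm E_0e^{-r\tau}=(z/\zeta)^{-\mu}$. By a change of measure, $\mathrm E_1e^{-r\tau}=(z/\zeta)^{-\mu-1}$. The common cut-off $\zeta$ thus yields the payoff
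$$F_\zeta(z)=z-1+(1-\zeta)(z/\zeta)^{-\mu}\quad\text{for }z>\zeta,\tag{13}$$
and zero otherwise.

The efficient cut-off is $z^*=\mu/(1+\mu)$ (Keller and Rady, 2009, Proposition 1). We write $p_N^*$ for the corresponding belief and $F^*=F_{z^*}$. For $\zeta\in[z^*,1]$ and $z>\zeta$, the payoff $F_\zeta(z)$ is positive, increasing in $z$, and strictly decreasing in $\zeta$.

### 6.1 The Unique Symmetric Markov Equilibrium

The *public belief* is the posterior computed from presumed effort. A *Markov strategy* is a function of its left limit. As in Keller and Rady (2009), this function must be left-continuous and piecewise Lipschitz in $p$, with finitely many pieces. A *Markov equilibrium* is a profile of such strategies that is an equilibrium for every prior $p\in\,]0,1[$.

**Proposition 6 (Cut-off equilibrium)** *With the two-point prior, there is exactly one symmetric Markov equilibrium, and it is the equilibrium of Proposition 3. Effort is 1 when the public belief exceeds*
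$$p_N^\circ=\frac{\nu_N(s-\lambda_0h)}{(\nu_N+1)(\lambda_1h-s)+\nu_N(s-\lambda_0h)},\qquad\text{where}\quad\nu_N=\mu_N+\frac{N-1}N\,\frac r{\Delta\lambda},$$
*and 0 otherwise. The payoff is $F^\circ=F_{z^\circ}$ with $z^\circ=\nu_N/(1+\nu_N)$. Moreover, $p_N^*<p_N^\circ<p_1^*$.*

PROOF: Let $p_0$ be the prior and $\omega(q,m)=(1-p_0)(s-\lambda_0h)\,\ell_{\lambda_0}(q,m)$. Then $\phi=\omega\cdot(z-1)$ and $\psi=\omega z$. The operator $T_1$ preserves the form $\omega F(z)$ with $F$ independent of $p_0$. So $v$ has this form, and
$$g_v=\omega\left[r(z-1)+\lambda_0F(\rho z)\right].$$
The sign of $g_v$ depends on $z$ only. Starting from any $z>1$, it changes exactly once as $q$ grows. The quota rule is therefore a cut-off rule, and its cut-off $\zeta$ makes $g_v$ vanish. By (12) and (13),
$$r(\zeta-1)+\lambda_0F_\zeta(\rho\zeta)=\Delta\lambda\left[\zeta-\nu_N(1-\zeta)\right].\tag{14}$$
Hence $\zeta=z^\circ$.

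Clearly $\nu_N>\mu_N$. By (12), $\nu_N\Delta\lambda=r+\lambda_0(1-\rho^{-\mu_N})$ and $\mu_1\Delta\lambda=r+\lambda_0(1-\rho^{-\mu_1})$. As $\mu_N<\mu_1$, we get $\nu_N<\mu_1$. This orders the three cut-offs. Uniqueness is proved in the Appendix. ■

The encouragement effect thus survives when effort is hidden, while the slowdown disappears. For $N=2$, the cut-off coincides with the auxiliary belief $p^+$ in the proof of Proposition 8 of Keller and Rady (2009), where it serves a different purpose.

### 6.2 Hidden versus Observed Effort

In this subsection, "MPE" means a Markov perfect equilibrium of the game with observed effort, in the sense of Keller and Rady (2009). We use two facts from their Section 4. In an MPE, the payoff functions $F_n$ are continuous, and
$$k_n(z)>0\quad\Longrightarrow\quad F_n(z)\ge[K(z)-k_n(z)]\,(1-z).\tag{15}$$

Let $\bar F$ be the average payoff function. If nobody works at or below $\zeta$, the calculation that led to (5) gives
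$$F_\zeta(z)-\bar F(z)=\mathrm E_0\int_0^\infty re^{-rt}\left(1-\tfrac{K_t}N\right)F_\zeta(z_t)\,dt.\tag{16}$$
For $\zeta=z^*$, equation (5) shows that (16) holds with "$\ge$" for every profile.

The symmetric MPE of Keller and Rady (2009, Proposition 3) stops all work at a threshold $\zeta\in\,]z^*,1[$ with
$$r(\zeta-1)+\lambda_0\bar F(\rho\zeta)=0.\tag{17}$$
So do the asymmetric equilibria of their Propositions 6–8.

**Proposition 7 (Gain from hiding effort)** *Consider an MPE in which nobody works at or below a threshold $\zeta\in\,]z^*,1[$ that satisfies (17). Then $\zeta>z^\circ$, and $\bar F(z)<F^\circ(z)$ for all $z>z^\circ$.*

PROOF: By (15) and continuity, $K<N$ on an interval immediately above $\zeta$. So (16) gives $\bar F<F_\zeta$ at all $z>\zeta$. By (17), the left-hand side of (14) is then positive, which means $\zeta>z^\circ$. Finally, $\bar F\le F_\zeta<F^\circ$ above $z^\circ$. ■

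Proposition 7 does not cover equilibria that reward the last experimenter, such as those in Section 7.2 of Keller and Rady (2009). The next result covers every MPE.

**Proposition 8 (Diffusion limit)** *Fix $r$, $N$, the stakes $\lambda_1h-s$ and $s-\lambda_0h$, and the signal-to-noise ratio $\alpha=(\Delta\lambda)^2/\lambda_0$. Let $\lambda_0\to\infty$. Then $p_N^*$ converges to a limit in $]0,1[$, and the following statements hold.*

*(i) With hidden effort, the payoff of the symmetric Markov equilibrium is within $O(1/\lambda_0)$ of the first best, uniformly in the prior.*

*(ii) For every prior strictly between $\lim p_N^*$ and 1, there is an $\epsilon>0$ such that, for all large $\lambda_0$, the average payoff of every MPE with observed effort is at least $\epsilon$ below the first best.*

PROOF: See the Appendix. ■

The two games differ in how the others respond to an extra unit of effort. If they see it, they expect the additional successes, and their belief does not move on average. If they do not see it, each additional success raises their belief and nothing offsets it. When successes are frequent, a slight dependence of payoffs on the public belief is then enough to keep everybody at work.

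### 6.3 Large Teams

We return to hidden effort. Proposition 4 leaves room for asymmetric equilibria that reward success. In a large team, they cannot add much.

**Corollary 1** *With the two-point prior, let $z_\infty=r/(r+\Delta\lambda)$. For every $N$, each player's payoff in every equilibrium with hidden effort is at most $(z-z_\infty)^+$. For each $z$, the payoff $F^\circ(z)$ converges to this bound as $N\to\infty$.*

PROOF: Suppose that for some $\zeta\in[0,z_\infty]$, no equilibrium involves effort at or below $\zeta$. This is trivially true for $\zeta=0$. Starting from $z>\zeta$, the martingale $z_t$ then never falls below $\zeta$, and $k_{n,t}(z_t-1)\le z_t-\zeta$. So all equilibrium payoffs are at most $(z-\zeta)^+$.

The bracket in (7) is therefore at most $\omega\,[r(z-1)+\lambda_0(\rho z-\zeta)^+]$. This is negative for $z<\zeta'=(r+\lambda_0\zeta)/(r+\lambda_1)$. By Proposition 2, the supposition holds for $\zeta'$ as well. Iterating from 0 produces a sequence that increases to $z_\infty$, which proves the bound.

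By (12), $\mu_N(\Delta\lambda-\lambda_0\ln\rho)\le r/N$, and the factor in parentheses is positive. So $\mu_N\to0$ and $z^\circ\to z_\infty$. The limit now follows from (13). ■

## 7 Concluding Remarks

When successes are public and are good news, a team of identical players can work at full speed without any monitoring of effort. The remaining loss comes from stopping too early, and it is small when a single success says little. In the two-point model with frequent successes, the inefficiency of symmetric Markov play is thus almost entirely due to effort being observed.

Several questions remain open. We have considered only equilibria in pure strategies. We have proved uniqueness only among symmetric Markov equilibria, and only for the two-point prior. We also do not know how much a small team can gain by rewarding successful players when belief jumps are large.

The proof of Proposition 3 uses good news in an essential way, since the quota must rise with each event. With the breakdowns of Keller and Rady (2015), secret shirking would make the other players more optimistic, and we would not expect the result to carry over. The proof also relies on all players wanting to stop at the same point. Players with different safe payoffs would call for a different argument.

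## Appendix

PROOF OF LEMMA 1: Since $\kappa\le N$ and $w\ge0$, the square bracket in the definition of $f_w$ is positive wherever $g_w>0$. The bracket and the indicator are both non-increasing in $q$ and non-decreasing in $m$ and $w$. Hence $f_w$ and $T_\kappa w$ are non-negative and have the same three monotonicity properties.

From $\mathcal L\psi=0$ and the boundedness of $\psi(\cdot,m)$,
$$\psi(q,m)=\int_0^\infty e^{-(\gamma+r/N)y}\left[\tfrac rN\psi(q+y,m)+\gamma\psi(q+y,m+1)\right]dy .$$
So $T_\kappa w\le\psi$. Thus $T_\kappa$ is a monotone map of $\mathcal W$ into itself, and the iterates $w_i=T_\kappa^i\psi$ decrease to some $v_\kappa\in\mathcal W$.

The function $g_{v_\kappa}(\cdot,m)$ is strictly decreasing, so it has at most one zero. Away from that zero, $f_{w_i}\to f_{v_\kappa}$. Dominated convergence gives $v_\kappa=T_\kappa v_\kappa$. In particular, $v_\kappa$ is continuous in $q$, and so is $g_{v_\kappa}$.

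As $q\to\infty$, we have $g_{v_\kappa}\to-\infty$. Also, $g_{v_\kappa}$ increases in $m$. So $B_\kappa$ is finite and non-decreasing, and (4) holds with the stated equality. Differentiating $v_\kappa=T_\kappa v_\kappa$ at $q<B_\kappa(m)$ gives (3). ■

PROOF OF UNIQUENESS IN PROPOSITION 6: Let $k(z)$ be the strategy in a symmetric Markov equilibrium, and $F$ its payoff function. By Proposition 4, $k=0$ on $]0,z^\circ]$ and $F\le F^\circ$. We must show that $k=1$ above $z^\circ$.

*Step 1: The gain from extra effort.* Let $A_\theta(z)=\mathrm E_\theta\int_0^\infty re^{-rt}k_t\,dt\in[0,1]$ when the public belief starts at $z$ and everybody conforms. Then $F(z)=zA_1(z)-A_0(z)$. Put
$$\beta_\theta(z)=r+\lambda_\theta\left[A_\theta(\rho z)-A_\theta(z)\right],\qquad G(z)=z\beta_1(z)-\beta_0(z).$$
Let $y(t)$ be the public belief before the first success, with $y(0)=z$. Conditioning on the first success shows that $A_\theta(y(t))$ is Lipschitz in $t$, with derivative
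$$rA_\theta(y)-rk(y)-Nk(y)\lambda_\theta\left[A_\theta(\rho y)-A_\theta(y)\right].$$

Suppose that one player exerts effort 1 until time $\epsilon$ or the first success, whichever comes first, and then applies $k$ to the public belief. Let $Q'(t)$ be actual total effort on $[0,t]$ in the absence of a success. By the last display, her expected discounted effort in state $\theta$ changes by
$$\int_0^\epsilon e^{-rt-\lambda_\theta Q'(t)}\,[1-k(y(t))]\,\beta_\theta(y(t))\,dt .$$
The functions $\beta_\theta$ are bounded. Her payoff therefore changes by
$$\int_0^\epsilon[1-k(y(t))]\,[G(y(t))+O(\epsilon)]\,dt .$$

Suppose that $\liminf_{t\downarrow0}G(y(t))>0$. Equilibrium then requires $k(y(t))=1$ for almost all small $t$. So $y$ moves down at full speed, and left-continuity gives $k=1$ on some interval $]z-\delta,z]$.

*Step 2: Optimistic beliefs.* Working forever earns $z-1$, so $zA_1(z)\ge F(z)\ge z-1$ at every $z$. Hence $A_1(\rho z)-A_1(z)\ge-1/(\rho z)$, and $G(z)\ge r(z-1)-2\lambda_0$. By Step 1, $k=1$ for $z>1+2\lambda_0/r$. Thus $z^\dagger=\sup\{z:k(z)<1\}$ is finite, and $z^\dagger\ge z^\circ$.

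*Step 3: The highest belief with less than full effort.* Suppose that $z^\dagger>z^\circ$. Everybody works above $z^\dagger$, so
$$1-A_\theta(z)=[1-A_\theta(z^\dagger)]\,(z/z^\dagger)^{-\mu-\theta}\quad\text{for }z\ge z^\dagger.\tag{A.1}$$
Let $a=\lambda_0(1-\rho^{-\mu})>0$, so that $\lambda_1(1-\rho^{-\mu-1})=a+\Delta\lambda$. Substituting (A.1) into the definition of $G$,
$$G(z^\dagger)=r(z^\dagger-1)+\Delta\lambda\,z^\dagger[1-A_1(z^\dagger)]-a\,[F(z^\dagger)-z^\dagger+1].$$

Let $R=(z^\dagger/z^\circ)^{-\mu}$. From $F\le F^\circ$, the last bracket is at most $(1-z^\circ)R$.

Next, measure time by cumulative effort, counted from zero. Work cannot continue past the effort level at which the belief first reaches $z^\circ$, and effort level $q$ cannot be reached before time $q/N$. Discounted effort is therefore largest under the cut-off rule. This gives $1-A_1(z^\dagger)\ge(z^\dagger/z^\circ)^{-\mu-1}$, that is, $z^\dagger[1-A_1(z^\dagger)]\ge z^\circ R$.

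Finally, $\nu_N\Delta\lambda=r+a$ implies $\Delta\lambda\,z^\circ=(r+a)(1-z^\circ)$. Altogether,
$$G(z^\dagger)\ge r(z^\dagger-1)+r(1-z^\circ)R=rF^\circ(z^\dagger)>0.$$

Start the path $y$ at $z^\dagger$. Then $A_\theta(y(t))$ is continuous in $t$, and so is $A_\theta(\rho y(t))$ for small $t$, by (A.1). Hence $G(y(t))\to G(z^\dagger)>0$. By Step 1, $k=1$ on some interval $]z^\dagger-\delta,z^\dagger]$. This contradicts the definition of $z^\dagger$. ■

PROOF OF PROPOSITION 8: We have $\rho\to1$ and $\lambda_0(\rho-1)^2=\alpha$. The left-hand side of (12) is increasing in $\mu\ge0$ and converges to $\alpha\mu(\mu+1)/2$. So $\mu$ converges to a positive limit, $z^*$ converges to some $\bar z\in\,]0,1[$, and $F^*$ converges locally uniformly. The limit of $F^*$ is continuous, vanishes at $\bar z$, and is positive above it.

*(i)* By (13), the difference $F^*-F^\circ$ is largest at $z^\circ$, where it equals $F^*(z^\circ)$. The function $F^*$ has value and slope zero at $z^*$, and its second derivative is bounded uniformly for large $\lambda_0$. Also $z^\circ-z^*\le\nu_N-\mu_N\le r/\Delta\lambda$. Hence $F^*(z^\circ)=O((\Delta\lambda)^{-2})=O(1/\lambda_0)$. Converting back to actual payoffs multiplies this by at most $s-\lambda_0h$.

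*(ii)* Let $z_0>\bar z$ correspond to the prior. Choose $z_a$ and $z_b$ with $\bar z<z_a<z_b<\min\{z_0,1\}$, and $\delta>0$, such that for all large $\lambda_0$,
$$F^*(z_a)\ge\delta\quad\text{and}\quad F^*(z_b)<(1-z_b)/2 .$$

We claim that $K\le N-1$ on $[z_a,z_b]$ in every MPE. If $K(z)>N-1$, all players work at $z$. Averaging (15) then gives
$$F^*(z)\ge\bar F(z)\ge\frac{(N-1)^2}N(1-z)\ge\frac{1-z}2,$$
which is impossible on this interval.

Fix a smooth function $\chi$ with values in $[0,1]$ that is 0 up to $z_a$ and 1 from $z_b$ on. Let $f(z)=\chi(z)z^{-\mu}$. There is a constant $C$, independent of $\lambda_0$ and of the MPE, such that
$$rf-K\mathcal L_0f\le C\,r\left(1-\tfrac KN\right)F^*\tag{A.2}$$
at all beliefs. We check this on three ranges.

For $z<z_a$, we have $f=0$ and $\mathcal L_0f\ge0$, so the left-hand side is non-positive.

For $z>z_b$, the left-hand side is $r(1-K/N)z^{-\mu}$. Here $z^{-\mu}$ is uniformly bounded and $F^*\ge\delta$.

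On $[z_a,z_b]$, Taylor's theorem gives $|\mathcal L_0f|\le\frac\alpha2\sup|f''|$. The left-hand side is thus uniformly bounded, while $(1-K/N)F^*\ge\delta/N$.

Now apply Dynkin's formula to the bounded function $f$. By (A.2) and the inequality version of (16),
$$z_0^{-\mu}=\mathrm E_0\int_0^\infty e^{-rt}\left[rf-K\mathcal L_0f\right](z_t)\,dt\le C\left[F^*(z_0)-\bar F(z_0)\right].$$
The left-hand side has a positive limit, which proves the claim. ■
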